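# Exponential amplification of control errors in the continuous-discrete feedback particle filter

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convergence theorem of Chen, Luo, Shi and Yau (2022) for the continuous-discrete feedback particle filter (FPF) multiplies the error in the control input by a factor exponential in the Lipschitz constant of the exact control. We prove that, with at least three states and two observation channels, this factor is optimal up to a constant in the exponent. For each large $L$ we construct a system with a Brownian state, a Gaussian prior of variance polynomial in $L$, and a small, slowly varying sensor. For most observations its exact control is $O(L)$-Lipschitz. For every $\varepsilon>0$, a suitably chosen control error of size $\varepsilon$ then biases the estimate of $\sin x_1$ by almost $\min\{1,\varepsilon e^{cL}\}$ or more, for any number of particles. The instability comes from the innovation-error form of the control: the minimum-energy control for the same update is 1-Lipschitz.

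**KEYWORDS** Feedback particle filter; continuous-discrete system; lower bound; Poisson equation; chaotic advection

## 1. Introduction

Nonlinear filtering asks for the conditional law of a hidden state given noisy observations. Classical particle filters approximate this law by reweighting samples (Gordon et al., 1993). Particle flows instead move the samples from the prior to the posterior (Daum & Huang, 2008; Reich, 2011). The feedback particle filter (FPF) does so with a control of Kalman type, a gain multiplied by an innovation error (Yang et al., 2013, 2014). The gain solves a Poisson equation and has to be approximated. Much of the theory is devoted to the size of this approximation error (Taghvaei et al., 2020; Taghvaei & Mehta, 2023; Wang et al., 2026).

For discrete observations, Chen et al. (2022) converted a bound on the control error into a bound on the filtering error. If the exact control is $\Lambda$-Lipschitz and is computed to accuracy $\varepsilon$, their estimate contains a Monte Carlo term and the term $\varepsilon(e^\Lambda-1)/\Lambda$.

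There are reasons to suspect that the exponential is an artefact of Gronwall's inequality. Only the law of the particles matters, and the exact flow transports a prescribed family of densities. Moreover, the exponential can be removed for linear Gaussian systems, and for a scalar state with a Gaussian prior and a bounded sensor (Proposition 3.1).

This paper asks whether it can be removed in general, and answers no. In dimension three, with two observation channels and a wide Gaussian prior, the exact FPF can stir its particles chaotically even though the posterior density is within one per cent of the prior density. A worst-case control error that is exponentially small in the Lipschitz constant then moves the estimate of $\sin x_1$ from about $0$ to about $-1$.

For freely chosen incompressible velocity fields, exponential mixing and the resulting sharpness of stability estimates are known (Alberti et al., 2019; Seis, 2018). The FPF control cannot be chosen freely, since it is determined by the prior and the sensor through Poisson equations and depends on the random observation. Known negative results for related sampling flows rely on other effects: transport through regions of low density (Chemseddine et al., 2025), or large errors on sets of small probability combined with Euler steps (Zhou, 2026). We know of no earlier lower bound for the factor in question.

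The proof combines two mechanisms.

(1) The FPF control contains the product of the gain and the sensor. We give the sensor two small components. One creates a gain in a chosen direction, and the other oscillates rapidly in a perpendicular direction. Their product is a strong shear which is almost invisible to the Poisson equations.

(2) Another observation channel carries the particles through thin strips in which the two directions are exchanged. Each particle therefore experiences a long sequence of alternating shears.

Alternating shears are a standard model of chaotic advection (Pierrehumbert, 1994). We borrow the tent-shaped profile and the expanding-cone argument from that literature, in particular from Elgindi et al. (2023). It is also known that exact controls differ by divergence-free terms (Abedi & Surace, 2019; Pathiraja et al., 2021). What is new is that the particular term selected by the FPF can realize such dynamics for most observations and most particles.

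*Notations:* $|\cdot|$ is the Euclidean norm or the corresponding operator norm, $e_j$ is the $j$-th basis vector, $Df$ is the Jacobian in $x$, and $(\mu,F)=\int F\,d\mu$.

Section 2 recalls the filter and the known upper bound. Section 3 states the results, Section 4 proves the main theorem, and Section 5 concludes. Two short proofs are deferred to the appendices.

## 2. Preliminary

Consider the system
$$dX_t=a(X_t)\,dt+dB_t,\qquad Y_n=h(X_{t_n})+W_n,\qquad t_n=n\Delta t,\tag{1}$$
where $X_t\in\mathbb R^d$, $B$ is a standard Brownian motion, $W_n\sim\mathrm N(0,I_m)$, and $X_0$ and all noises are independent. Only the first update will be needed. We write $Y$ for the first observation, $y=(y_1,\dots,y_m)$ for its value, and $\rho_0$ for the density of $X_{t_1}$.

### 2.1 The exact control

The prior $\rho_0$ is joined to the posterior $\rho_1$ by
$$\rho_\lambda\propto\rho_0\exp\{\lambda(y\cdot h-|h|^2/2)\},\qquad 0\le\lambda\le1 .$$
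For a positive density $\mu$ and a vector field $U$, put $\mathsf D_\mu U=-\mu^{-1}\nabla\cdot(\mu U)$. Then
$$\mathsf D_\mu(FU)=F\,\mathsf D_\mu U-U\cdot\nabla F.\tag{2}$$
Let $\mathsf G_\mu F$ be the gradient field in $L^2(\mu)$ with $\mathsf D_\mu\mathsf G_\mu F=F-(\mu,F)$. All densities below are comparable to a Gaussian density. They therefore satisfy a Poincaré inequality, and $\mathsf G_\mu F$ exists and is unique for $F\in L^2(\mu)$ (Laugesen et al., 2015).

With $\rho=\rho_\lambda$ and $\hat h=(\rho,h)$, the exact FPF control is
$$f=\sum_{j=1}^mK_j\Big(y_j-\frac{h_j+\hat h_j}2\Big)+\frac12\Omega,\tag{3}$$
where
$$K_j=\mathsf G_\rho h_j,\qquad \Omega=-\mathsf G_\rho g,\qquad g=\sum_jK_j\cdot\nabla h_j .$$
By (2), $\mathsf D_\rho f=y\cdot h-|h|^2/2+\text{const}$, which is the equation $\partial_\lambda\rho+\nabla\cdot(\rho f)=0$. Hence, when $f$ is Lipschitz, its flow $\Phi_\lambda$ carries $\rho_0$ to $\rho_\lambda$. This computation fixes the sign of $\Omega$, which is opposite to the one printed in equation (15) of Chen et al. (2022). Pathiraja et al. (2021) make the same sign correction.

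The same densities are transported by the minimum-energy control of Reich (2011),
$$f^\nabla=\mathsf G_\rho(y\cdot h-|h|^2/2).$$

### 2.2 The filter with an approximate control

An *approximate control* is a Borel field $\tilde f(x,\lambda;y)$ which, for each $y$, is Lipschitz in $x$ uniformly in $\lambda$. The particles solve $d\tilde S^i/d\lambda=\tilde f(\tilde S^i,\lambda;Y)$, and the filter returns $\tilde\pi^N=N^{-1}\sum_i\delta_{\tilde S^i(1)}$.

We use only that each $\tilde S^i(0)$ has density $\rho_0$ and is independent of $Y$. This holds for both the standard and the modified FPF of Chen et al. (2022). Their Assumption 3.3, with the error bound required at all points, reads as follows.

**Assumption 2.1:** There are finite $\tilde\gamma_1(y)$ and $\tilde\gamma_2(y)$ such that, for all $\lambda$, the field $f$ is $\tilde\gamma_1$-Lipschitz in $x$ and $|\tilde f-f|\le\tilde\gamma_2$.

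**Theorem 2.1 (Theorems 3.1 and 3.2 of Chen et al. (2022), first update):** *Let $G_0(\Lambda)=(e^\Lambda-1)/\Lambda$. Under Assumption 2.1,*
$$|\tilde S^i(1)-\Phi_1(\tilde S^i(0))|\le\tilde\gamma_2\,G_0(\tilde\gamma_1).\tag{4}$$
*If $\phi$ is bounded and Lipschitz, $p\ge2$, and $\gamma_p=\mathbb E[(\tilde\gamma_2G_0(\tilde\gamma_1))^p]<\infty$, then the modified FPF satisfies*
$$\mathbb E|(\tilde\pi^N,\phi)-(\rho_1,\phi)|^p\le AN^{-p/2}+B\gamma_p+B'\gamma_p^{1/p}.\tag{5}$$

The constants $B,B'$ obtained in their proof depend only on $p$ and the Lipschitz constant of $\phi$.

## 3. The sharpness of the error bound

### 3.1 Two cases without exponential amplification

**Proposition 3.1:** *Let $\rho_0$ be Gaussian and let Assumption 2.1 hold.*

*(a) If $h$ is linear, then (4) holds with $1+\tilde\gamma_1/2$ in place of $G_0(\tilde\gamma_1)$.*

*(b) If $d=1$ and $h$ is smooth and bounded, then (4) holds with $e^{4\omega}$ in place of $G_0(\tilde\gamma_1)$, where $\omega$ is the oscillation of $y\cdot h-|h|^2/2$.*

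The proof, in Appendix 1, uses the classical explicit forms of these two flows. Stability of the linear flow in a weighted norm is discussed by Dai and Daum (2021).

### 3.2 The lower bound

**Theorem 3.1 (Main Theorem):** *There is an absolute constant $\kappa$ with the following property. Let $d\ge3$, $m\ge2$, $\Delta t>0$, $\beta\in(0,1)$ and $\phi(x)=\sin x_1$. There are $c_*,C_*>0$ such that, for every sufficiently large integer $L$, one can find a smooth sensor $h$ and a set $\mathcal Y\subset\mathbb R^m$ for which the system (1) with*
$$a=0,\qquad X_0\sim\mathrm N\big(0,(L^\kappa-\Delta t)I_d\big)$$
*satisfies $\mathbb P(Y\in\mathcal Y)\ge1-\beta$ and the following.*

*(i) We have $|h|\le\beta$ and $|\nabla^rh|\le C_rL^{-r}$ for $r\ge1$, with $C_r$ independent of $L$. For $y\in\mathcal Y$, $|\rho_\lambda/\rho_0-1|\le\beta$ everywhere.*

*(ii) For every $y$, the control $f$ is Lipschitz uniformly in $\lambda$. For $y\in\mathcal Y$ it is $C_*L$-Lipschitz, while $K_j$, $\Omega$ and $f^\nabla$ are 1-Lipschitz.*

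*(iii) For every $\varepsilon>0$ there is an approximate control with $|\tilde f-f|\le\varepsilon\mathbf 1_{\mathcal Y}(y)$ such that, for all $N\ge1$ and $y\in\mathcal Y$,*
$$(\rho_1,\phi)-\mathbb E[(\tilde\pi^N,\phi)\mid Y=y]\ \ge\ (1-\beta)\min\{1,\varepsilon e^{c_*L}\}.\tag{6}$$

By (4) and (i), the left side of (6) is at most $\min\{1+\beta,\varepsilon e^{C_*L}\}$ for any control error of size $\varepsilon$. The worst-case bias of this system is thus determined for all $\varepsilon$, up to the constant in the exponent. If the same update is performed with $f^\nabla$, Gronwall's inequality bounds the bias on $\mathcal Y$ by $(e-1)\varepsilon$.

**Corollary 3.1:** *Let $d\ge3$ and $m\ge2$. There is $c>0$ such that (5) fails under Assumption 2.1 when $G_0(\Lambda)$ is replaced by $e^{c\Lambda}$. This remains so if $A$ may depend arbitrarily on the system and $B,B'$ may grow polynomially in the prior variance.*

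**Proof:** Take $\beta=1/2$, $\varepsilon=e^{-c_*L}$ and $c=c_*/(2C_*)$. The new $\gamma_p$ is at most $e^{-pc_*L/2}$. By (6) and Jensen's inequality, the left side of (5) is at least $2^{-p-1}$ for every $N$. Let $N\to\infty$ and then $L\to\infty$. ∎

**Remark 3.1:** The perturbation in (iii) is a worst case allowed by Assumption 2.1, and it varies on exponentially small scales. We do not claim that the constant-gain formula, or any other particular algorithm, produces it.

Such perturbations can be excluded by measuring the error differently. Let $\tilde\Phi_{\lambda,1}$ be the flow of $\tilde f$ from time $\lambda$ to time $1$. Differentiating $(\rho_\lambda,\phi\circ\tilde\Phi_{\lambda,1})$ in $\lambda$ bounds the bias by
$$\sup|\phi|\int_0^1\big(\rho_\lambda,|\mathsf D_{\rho_\lambda}(\tilde f-f)|\big)\,d\lambda .$$
Residual bounds of this kind are known; compare Heng et al. (2021).

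## 4. Proof of the main theorem

It suffices to treat $d=3$ and $m=2$, since unobserved independent coordinates and zero channels do not change the control.

If the state is divided by $\ell_*>0$, then $f$ becomes $\ell_*^{-1}f(\ell_*\,\cdot)$, and likewise for $K_j$, $\Omega$ and $f^\nabla$. Lipschitz constants are unchanged. We therefore work with the standard Gaussian prior $\nu$ on $\mathbb R^3$, the test function $\sin(x_1/\ell_*)$, and the tolerance $\varepsilon\ell_*$. The scale $\ell_*$ is defined below.

### 1. Construction of the system

Write $x=(x_1,x_2,s)$, and put $i'=3-i$ for $i\in\{1,2\}$. Fix an integer $R\ge4$ with $\nu(|x|>R-1)+7/R\le\beta/8$, and set
$$\mathcal Y=\{y:\ |y|\le R,\ |y_1|\ge1/R\}.$$
Any sensor with $|h|\le1$ gives $\mathbb P(Y\notin\mathcal Y)\le\beta$. In this section $y\in\mathcal Y$, and all estimates are uniform in $y$ and $\lambda$.

We use four smooth profiles.

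- The function $q$ is odd, not identically zero, nonnegative for $s>0$, and supported in $R+2\le|s|\le R+3$.
- The function $\alpha$ is supported in $(-1/R,1/R)$ and has $\int\alpha^2=4$. The *strips* are the sets $\{|Ls-j|\le1/R\}$ for integers $|j|\le(R+1)L$. Let $\mathcal S_i$ be the union of the strips with $j\equiv i\pmod 2$, and let $\alpha_i(s)=\sum\alpha(Ls-j)$, summed over the same $j$.
- The tent $T$ is the convolution of $\operatorname{dist}(\cdot,\mathbb Z)-1/4$ with an even nonnegative mollifier of radius $L^{-2}$. It is even and 1-periodic, has mean zero, and satisfies $|T'|\le1$ and $|T^{(r)}|\le C_rL^{2r-2}$ for $r\ge1$. Also $T'=\pm1$ at distance at least $L^{-2}$ from $\frac12\mathbb Z$.
- The cutoff $\chi_0\in C_c^\infty(\mathbb R^2;[0,1])$ equals 1 on the unit disc.

For integers $m_1,m_2$ to be chosen, put
$$k=L^{16},\quad M=L^{m_1},\quad\delta=L^{-m_2},\quad\theta=\delta/M,\quad\ell=\delta^2,\quad\ell_*=\ell L^{-3},$$
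$$\zeta_0(z)=-kT''(kz),\qquad\chi(x)=\chi_0(x_1/M^4,x_2/M^4).$$
The sensor is $h_1=\sigma q(s)$ and $h_2=b_0+b_1$, where
$$b_0=\theta\sum_{i=1}^2\alpha_i(s)\zeta_0(x_{i'}),\qquad b_1=2L\delta M\chi\sum_{i=1}^2\alpha_i(s)T(x_i/\ell).\tag{7}$$
The constant $\sigma>0$ is fixed, and is small in terms of $R$ and $\beta$.

Constants $c,C$ are independent of $L$, and $C_R$ depends only on $R$ and the fixed profiles. We write $P_0$ for a bound $CL^n$ whose exponent is absolute. We write $P$ for such a bound whose exponent may depend on $m_1$ but not on $m_2$. Only finitely many of these occur. We can therefore choose first $m_1$ and then $m_2$, both absolute, so that for all of them
$$P_0M^{-2}\le C/L,\qquad P\delta\le C/L.\tag{8}$$

For small $\sigma$ and large $L$ we have $|h|\le\beta$ and $|\rho_\lambda/\nu-1|\le\beta/4$. Also $|\nabla^rh|\le C_r(L^2/\ell)^r$. After rescaling by $\ell_*$, this proves (i), with $\kappa=4m_2+6$.

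### 2. The Poisson equations

For a function $F=\int e^{\mathrm i\xi\cdot x}\hat F(d\xi)$, with $\hat F$ a complex measure, let
$$\|F\|=\int(1+\ell|\xi|)^2\,|\hat F|(d\xi).$$
For vectors and matrices we sum over components. This is a Banach algebra norm, and $|\nabla^rF|\le C\ell^{-r}\|F\|$ for $r\le2$.

A function of $s$ supported in $|s|\le R+3$ has norm at most $C_R$ times its $C^4$ norm. If $\tau$ is 1-periodic, then $\tau(x_i/\ell)$ and $\tau(kx_i)$ have norm at most $C\|\tau\|_{C^4}$. Also $\|\nabla^r\chi\|\le C_rM^{-4r}$. Consequently
$$\|\nabla^rb_0\|\le P_0\theta\quad(r\le2),\qquad\|b_1\|+\|xb_1\|\le P\delta.\tag{9}$$

We distinguish three kinds of error term.

- $F$ is *negligible*, written $F\approx0$, if $\|F\|\le C\ell/L$. Then $|F|\le C\ell/L$ and $|\nabla F|\le C/L$. By (8), terms of norm at most $P\delta^3$ or $P_0\theta^2$ are negligible.
- $F$ is *flat* if $\|F\|\le P\delta^2$ and $\partial_1F\approx\partial_2F\approx0$.
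- $F$ is *fast* if it is a sum of boundedly many terms $H(x)\tau(x_i/\ell)$, where $\|H\|+\|\nabla H\|\le P\delta$ and $\tau$ is $T$ or $T^2-\int_0^1T^2$.

A *remainder* is a sum of terms of these three kinds. If $\|p_i\|+\|p_i'\|\le P_0$, then
$$\delta^2M^2\chi^2\sum_ip_i(s)\,T(x_i/\ell)^2\quad\text{is a remainder}.\tag{10}$$
Indeed, replacing $T^2$ by its mean changes it by a fast term. What is left has $x_1$- and $x_2$-derivatives of norm at most $P_0\delta^2M^2M^{-4}$, so it is flat.

Define densities $\mu_0,\mu$ and a weight $w$ by
$$\mu_0\propto\nu e^{\lambda(y_1h_1-h_1^2/2)},\qquad\mu\propto\mu_0e^{\lambda(y_2b_0-b_0^2/2)},\qquad w=e^{\lambda b_1(y_2-b_0-b_1/2)}.$$
Then $\rho\propto\mu w$. The letter $Z$ denotes any field $\mathsf G_\mu F$ with $F$ flat, and may change from line to line.

**Lemma 4.1:** *The following estimates hold.*

*(a) $\|\mathsf G_\mu F\|+\|\nabla\mathsf G_\mu F\|+\|\mathsf G_\mu\partial_jF\|\le C\|F\|$ with $C$ absolute. The same holds for $\mu_0$.*

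*(b) $\|Z\|+\|\nabla Z\|\le P\delta^2$, $Z_1\approx Z_2\approx0$, and $Z_3$ is flat.*

*(c) $\|\mathsf G_\rho F\|\le C\|F\|$ and $\|\mathsf G_\rho\mathsf D_\rho(b_1U)\|\le P\delta\|U\|$.*

*(d) If $wF$ is a remainder, then $\mathsf G_\rho F\approx Z$ and $|(\rho,F)|\le P\delta^2$. This applies in particular to remainders $F$ with $\|F\|\le P\delta^2$.*

**Proof:** Let $\mathcal L=-\Delta+x\cdot\nabla=\mathsf D_\nu\nabla$. Mehler's formula reads
$$e^{-t\mathcal L}e^{\mathrm i\xi\cdot x}=e^{-(1-e^{-2t})|\xi|^2/2}\,e^{\mathrm ie^{-t}\xi\cdot x}.\tag{11}$$
Taking the gradient and integrating in $t$ gives
$$\mathsf G_\nu e^{\mathrm i\xi\cdot x}=\mathrm i\xi\int_0^1e^{-(1-r^2)|\xi|^2/2}e^{\mathrm ir\xi\cdot x}\,dr .$$
The weight in this integral has mass at most $C/(1+|\xi|^2)$, and no frequency is increased. Thus (a) holds for $\nu$, and
$$\|(\mathsf G_\nu F)_i\|+\|\partial_i\mathsf G_\nu F\|\le C\|\partial_iF\|.\tag{12}$$

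Write $\mu\propto\nu e^V$. Then $\|\nabla V\|\le C_R\sigma+P\delta$, and $\|\partial_i\nabla V\|\le P\delta$ for $i=1,2$. For small $\sigma$, the equation
$$U=\mathsf G_\nu(F+\nabla V\cdot U)\tag{13}$$
is solved by a Neumann series. Its solution is a bounded gradient, so it equals $\mathsf G_\mu F$ by uniqueness. This proves (a) for $\mu$, and the proof for $\mu_0$ is the same.

Apply (12) to (13) and absorb the term $\|\nabla V\|\|\partial_iU\|$. We obtain
$$\|U_i\|+\|\partial_iU\|\le C\|\partial_iF\|+P\delta\|F\|,\qquad i=1,2,$$
which, with (a), proves (b).

Next, $\mathsf D_\mu(b_1U)=-\nabla\cdot(b_1U)+b_1(x-\nabla V)\cdot U$. So (a) and (9) give
$$\|\mathsf G_\mu\mathsf D_\mu(b_1U)\|\le P\delta\|U\|.\tag{14}$$
Since $w\,\mathsf D_\rho U=\mathsf D_\mu(wU)$, the field $U=\mathsf G_\rho(F+\mathsf D_\rho(b_1J))$ is characterized by
$$U+\mathsf G_\mu\mathsf D_\mu((w-1)U)=\mathsf G_\mu(wF)-(\rho,F)\,\mathsf G_\mu(w-1)+\mathsf G_\mu\mathsf D_\mu(b_1wJ).$$
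Here $w-1$ is $b_1$ times a function of norm at most $C$. By (14), the operator on the left is within $P\delta$ of the identity. This proves (c). Since $|(\rho,F)|\le2|(\mu,wF)|$, it also gives
$$\|\mathsf G_\rho F-\mathsf G_\mu(wF)\|\le P\delta\big(\|\mathsf G_\mu(wF)\|+|(\mu,wF)|\big).\tag{15}$$

Finally, if $\tau_1$ is the mean-zero periodic primitive of $\tau$, then
$$H\tau(x_i/\ell)=\ell\,\partial_i[H\tau_1(x_i/\ell)]-\ell\,(\partial_iH)\tau_1(x_i/\ell).$$
By (a) and integration by parts, a fast function $F'$ therefore has $\|\mathsf G_\mu F'\|+|(\mu,F')|\le P\delta^3$. If $wF$ is a remainder, it follows that $\mathsf G_\mu(wF)\approx Z$ and $|(\mu,wF)|\le P\delta^2$. Now (15) proves (d). When $\|F\|\le P\delta^2$ we have $wF\approx F$, which gives the last assertion. ∎

For fixed $L$, these Neumann series also show that $f$ depends continuously on $(\lambda,y)\in[0,1]\times\mathcal Y$ in the norm $\|\cdot\|$. In particular, $f$ has two bounded derivatives in $x$.

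Call $\psi=\psi_1(x_2,s)+\psi_2(x_1,s)$ *laminar* if $\psi_i$ is supported in $\mathcal S_i$ and $\|\nabla\psi\|+\|\nabla^2\psi\|\le P_0$. A laminar function satisfies
$$\partial_i\psi=0\quad\text{on }\mathcal S_i.\tag{16}$$
Thus $\nabla\psi\cdot\nabla b_1$ contains no derivative of $T(x_i/\ell)$, and it is a fast function. The next lemma shows that the response to $b_0$ is laminar to high accuracy, although the Poisson equation is nonlocal.

**Lemma 4.2:** *Let $p_i(s)$ be supported in $\mathcal S_i$, with $|p_i^{(r)}|\le C_rL^{r+1}$ for all $r$. There is a laminar $\psi$ with*
$$\Big\|\mathcal L\psi-\sum_ip_i(s)\zeta_0(x_{i'})\Big\|\le C\delta^2.$$
*For $p_i=\alpha_i$, this function, denoted by $\psi^*$, satisfies*
$$\nabla\psi^*=\sum_i\alpha_i(s)\,\zeta_1'(x_{i'})\,e_{i'}+O(1/L)\tag{17}$$
*uniformly on $\mathbb R^3$. Here $\zeta_1$ is a function with $|\zeta_1'|\le2$ and $|\zeta_1''|\le P_0$, and $\zeta_1'(z)=T'(kz)+O(L^{-2})$ for $|z|\le R+2$.*

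**Proof:** For $j\ge1$ let
$$\zeta_j=(\mathcal L+1)^{-j}\zeta_0=\int_0^\infty\frac{t^{j-1}e^{-t}}{(j-1)!}\,e^{-t\mathcal L}\zeta_0\,dt .$$
By (11), this operator multiplies the norm of a mode of frequency $\xi$ by at most $C_j|\xi|^{-2j}$. The frequencies of $\zeta_0$ are nonzero multiples of $2\pi k$. Moreover $\ell k\le1$ and $\sum_n n^6|\hat T(n)|\le C\sup|T^{(8)}|\le CL^{14}$. Hence
$$\|\zeta_j^{(r)}\|\le C_jL^{14}k^{1+r-2j},\qquad r\le2.\tag{18}$$

Put $p_{i,j}=(1-\mathcal L)^jp_i$. This function of $s$ is supported in $\mathcal S_i$ and satisfies $\|p_{i,j}^{(r)}\|\le C_{j,r}L^{2j+r+5}$. Define
$$\psi_i=\sum_{j=0}^{n-1}p_{i,j}(s)\,\zeta_{j+1}(x_{i'}).$$
Since $\mathcal L(p_{i,j}\zeta_{j+1})=p_{i,j}\zeta_j-p_{i,j+1}\zeta_{j+1}$, the sum telescopes:
$$\mathcal L\psi_i=p_i\zeta_0-p_{i,n}\zeta_n .$$
The first two derivatives of the $j$-th summand have norm at most $C_jL^{19}k(L/k)^{2j}$, so $\psi$ is laminar. The residual has norm at most $C_nL^{19}k(L/k)^{2n}$. This is at most $C\delta^2$ for a fixed $n$ depending on $m_2$. The choice of $n$ affects constants, but not the exponent in $P_0$.

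For $p_i=\alpha_i$ we have $|p_{i,j}^{(r)}|\le C_{j,r}L^{2j+r}$. By (18), $|\alpha_i'\zeta_1|\le CL^{15}/k=C/L$, and the summands with $j\ge1$ have gradient $O(L^{-16})$. This proves (17).

Finally, $(\mathcal L+1)\zeta_1=\zeta_0$ says that $\zeta_1'-z\zeta_1-T'(kz)$ is constant. Its Gaussian mean is zero, since $T'$ is odd. So $\zeta_1$ is the bounded solution of Stein's equation $\zeta_1'-z\zeta_1=T'(kz)$, namely
$$\zeta_1(z)=-e^{z^2/2}\int_z^\infty T'(kt)e^{-t^2/2}\,dt .$$
It is even, and the Gaussian tail bound gives $|z\zeta_1|\le1$. Hence $|\zeta_1'|\le2$. The other two claims follow from (18), which gives $|\zeta_1|\le CL^{-2}$ and $|\zeta_1''|\le P_0$. ∎

**Lemma 4.3:** *Let $F_0(s)$ be smooth, vanish for $|s|\le R+2$, and satisfy $\|F_0\|\le C$. Write $\mathsf G_{\mu_0}F_0=u(s)e_3$, and let $\eta$ be a constant with $|\eta|\le R$. Then*
$$\mathsf G_\rho(F_0+\eta h_2)=ue_3+\theta\nabla\psi+E,$$
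*with $\psi$ laminar and $E\approx Z$. If $F_0=0$ and $\eta=1$, then $\psi=\psi^*$ and $\|\mathsf D_\rho E-b_1\|\le P\delta^2$.*

**Proof:** By Lemma 4.1(a), $\|u\|+\|u'\|\le C$. On $|s|\le R+2$ the function $-u'+su$ is a bounded constant, so all derivatives of $u$ are bounded there. Apply Lemma 4.2 with $p_i=\eta\alpha_i+\lambda y_2u\alpha_i'$. It gives a laminar $\psi$ with
$$\theta\mathcal L\psi\approx\eta b_0+\lambda y_2u\,\partial_sb_0 .$$

We have $\mathsf D_\rho U=\mathsf D_{\mu_0}U-\lambda(y_2-h_2)\nabla h_2\cdot U$, and $h_1$ vanishes on the support of $\psi$. The gradient field $E$ therefore equals $\mathsf G_\rho F_1$, where
$$\begin{aligned}F_1&=\eta h_2-\theta\mathcal L\psi+\lambda(y_2-h_2)\big(u\,\partial_sh_2+\theta\nabla\psi\cdot\nabla h_2\big)\\&\approx(\eta b_1+\lambda y_2u\,\partial_sb_1)+\lambda y_2\theta\nabla\psi\cdot\nabla b_1-\lambda u\,\partial_s(b_0b_1)-\lambda u\,b_1\partial_sb_1 .\end{aligned}$$
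By (9) and (16), the omitted terms have norm at most $P_0\theta^2+P\delta^3$.

In the last line, the first three terms are fast and the fourth has the form (10). All but the first have norm at most $P\delta^2$. Since $\|w-1-\lambda y_2b_1\|\le P\delta^2$,
$$wF_1\approx F_1+\lambda y_2b_1(\eta b_1+\lambda y_2u\,\partial_sb_1).$$
The added term again has the form (10). So $wF_1$ is a remainder, and Lemma 4.1(d) gives $E\approx Z$ and $|(\rho,F_1)|\le P\delta^2$.

If $F_0=0$ and $\eta=1$, then $u=0$, $p_i=\alpha_i$ and $\|F_1-b_1\|\le P\delta^2$. The last claim follows from $\mathsf D_\rho E=F_1-(\rho,F_1)$. ∎

### 3. The exact control

Let $u_1e_3=\mathsf G_{\mu_0}h_1$ and $u_2e_3=\mathsf G_{\mu_0}(h_1'u_1)$. Lemma 4.3 gives
$$K_1\approx u_1e_3+\theta\nabla\psi+Z,\qquad K_2=\theta\nabla\psi^*+E.\tag{19}$$
Since $h_1'$ vanishes on the strips, $K_1\cdot\nabla h_1\approx h_1'u_1+h_1'Z_3$, and $h_1'Z_3$ is flat.

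By (2), $E\cdot\nabla b_1=b_1\mathsf D_\rho E-\mathsf D_\rho(b_1E)$. Also $K_2\cdot\nabla b_0\approx0$. Hence
$$K_2\cdot\nabla h_2\approx\theta\nabla\psi^*\cdot\nabla b_1+b_1^2-\mathsf D_\rho(b_1E).$$
Thus $g=h_1'u_1+F_2-\mathsf D_\rho(b_1E)$, where $F_2$ is a remainder of norm at most $P\delta^2$. Apply Lemma 4.3, Lemma 4.1(d) and Lemma 4.1(c) to these three terms, respectively. With another laminar $\psi$, we get
$$-\Omega\approx u_2e_3+\theta\nabla\psi+Z.\tag{20}$$

Insert (19) and (20) into (3), and use $h_2K_2\approx\theta b_1\nabla\psi^*$. The result is
$$f\approx v(s)e_3+\theta\nabla\psi+Z+h_1Z'-L\ell\chi\sum_i\alpha_i(s)\,T(x_i/\ell)\,\nabla\psi^*.\tag{21}$$
Here $\psi$ is laminar, $Z'$ is a second field of type $Z$, and
$$v=u_1\Big(y_1-\frac{h_1+\hat h_1}2\Big)-\frac{u_2}2 .$$
The last term of (21) is the shear described in the introduction.

Equation (13) for $\mu_0$ shows that
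$$\Big|v(s)-\sigma y_1e^{s^2/2}\int_s^\infty q(z)e^{-z^2/2}\,dz\Big|\le C_R\sigma^2 .$$
For $|s|\le R+2$ the integral is a positive constant. So, for small $\sigma$ and large $L$, there is $v_0>0$, independent of $L$, such that
$$|f|\le1,\qquad|f_1|+|f_2|\le P\delta,\qquad\operatorname{sign}(y_1)f_3\ge v_0\ \text{ for }|s|\le R+2.\tag{22}$$
By (16), (21) and Lemma 4.1(b),
$$|f_i|\le C\ell/L\quad\text{on }\mathcal S_i.\tag{23}$$
Differentiating (21) and using (17) gives, uniformly on $\mathbb R^3$,
$$Df=-L\chi\sum_i\alpha_i(s)^2\,T'(x_i/\ell)\,\zeta_1'(x_{i'})\,e_{i'}e_i^{T}+O(1).\tag{24}$$
Hence $f$ is $C_*L$-Lipschitz.

By (19) and (20), the Lipschitz constants of $K_j$ and $\Omega$ are at most $C_R\sigma+C/L\le1$. The same bound holds for
$$f^\nabla=\mathsf G_\rho(y_1h_1-h_1^2/2+y_2h_2)-\tfrac12\mathsf G_\rho(h_2^2).$$
Indeed, Lemma 4.3 applies to the first term, and $h_2^2$ is a remainder of norm at most $P\delta^2$. Appendix 2 treats $y\notin\mathcal Y$. This proves (ii).

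### 4. Separation of trajectories

Write $x(\lambda)=\Phi_\lambda(x)$. Call $x$ *good* if:

1. $|x|\le R$, and neither $x(0)$ nor $x(1)$ lies in a strip;
2. whenever $x(\lambda)\in\mathcal S_i$, both $x_i(\lambda)/\ell$ and $kx_{i'}(\lambda)$ are at distance at least $2L^{-2}$ from $\frac12\mathbb Z$.

The strips have $\nu$-measure at most $2/R+o(1)$, and $\rho_1\le2\nu$. So condition 1 fails on a set of measure at most $\nu(|x|>R)+6/R+o(1)$.

Suppose that condition 1 holds. By (22), the trajectory stays in $|x|\le R+1$. It crosses at least $v_0L-1$ strips, which alternate between $\mathcal S_1$ and $\mathcal S_2$. Every crossing is complete and takes a time between $2/(RL)$ and $C/L$. During a crossing of $\mathcal S_i$, both $x_i/\ell$ and $kx_{i'}$ move by at most $CL^{-2}$, by (22) and (23).

If condition 2 fails, the trajectory therefore spends time at least $2/(RL)$ in the set $\mathcal C$ where one of $x_1/\ell$, $x_2/\ell$, $kx_1$, $kx_2$ is within $CL^{-2}$ of $\frac12\mathbb Z$. The mean time spent there is $\int_0^1\rho_\lambda(\mathcal C)\,d\lambda\le CL^{-2}$. By Markov's inequality, such trajectories have measure at most $C/L$. For large $L$ we conclude that
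$$\nu(x\text{ is not good})\le\beta/8.\tag{25}$$

Define
$$\Theta(x)=1+\sin\big(e_1\cdot\Phi_1(x)/\ell_*\big),\qquad r_*=2^{-v_0L/2}=:e^{-2c_*L}.$$

**Lemma 4.4:** *For every good $x$ there are $i\in\{1,2\}$ and $\tau\in[0,r_*]$ with $\Theta(x+\tau e_i)=0$.*

**Proof:** Let the first strip crossed belong to $\mathcal S_i$. Put $z(\lambda)=\Phi_\lambda(x+te_i)-\Phi_\lambda(x)$. By continuity we can choose $t>0$ so that
$$\max_\lambda|z(\lambda)|=\ell L^{-2}.$$
Then $z'=J(\lambda)z$, where $J$ is the average of $Df$ over the segment joining the two trajectories.

On this segment $\chi=1$, and the functions $\alpha_j^2$ and $\zeta_1'$ vary by at most $P_0\ell\le C/L$. If $x(\lambda)\in\mathcal S_j$, then condition 2 shows that $T'(x_j/\ell)$ is constant on the segment and equal to $\pm1$. By Lemma 4.2, we also have $\zeta_1'(x_{j'})=\pm1+O(1/L)$ there. So (24) gives
$$J(\lambda)=\pm L\,\alpha_j(s(\lambda))^2\,e_{j'}e_j^T+O(1)\qquad\text{when }x(\lambda)\in\mathcal S_j,$$
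with a fixed sign during each crossing. Between the strips, $J=O(1)$.

Passing through a gap and the following strip takes time at most $C/L$. By variation of constants, this passage multiplies $z$ by
$$I+\Gamma e_{j'}e_j^T+O(1/L),\qquad 4\le|\Gamma|\le C .$$
The lower bound on $|\Gamma|$ uses $|s'|\le1$ and $\int\alpha^2=4$.

Suppose that $z_j$ is a coordinate of largest modulus before the passage. Afterwards $z_{j'}$ is the largest coordinate, the maximum norm has at least doubled, and $|z_1|,|z_2|\ge c|z|$. The hypothesis holds at $\lambda=0$, and it propagates because the strips alternate.

Within each passage $|z|$ changes by a bounded factor. After the last strip, $z$ is multiplied by $I+O(1/L)$. It follows that
$$|z_1(1)|\ge c\,\ell L^{-2}=cL\ell_*,\qquad t\le C2^{-v_0L}\le r_* .$$
As $\tau$ runs over $[0,t]$, the argument of the sine in $\Theta(x+\tau e_i)$ thus covers an interval of length at least $cL>2\pi$. ∎

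We have $0\le\Theta\le2$ and $(\nu,\Theta)=(\rho_1,1+\sin(x_1/\ell_*))\ge1-\beta/4$. With (25), this gives
$$\int_{\rm good}\Theta\,d\nu\ge1-\beta/2.\tag{26}$$

### 5. Construction of the approximate control

Fix $\varepsilon>0$ and $y\in\mathcal Y$. Put $t=\min\{\varepsilon\ell_*L^{-5},r_*\}$ and
$$\omega_t(x)=\Theta(x)-\min\{\Theta(x+\tau e_i):\ 0\le\tau\le t,\ i=1,2\}\ \ge0 .$$
If $t=r_*$, then $\omega_t=\Theta$ at good points, by Lemma 4.4. If $t<r_*$, let $n=\lceil r_*/t\rceil\le2r_*/t$. Telescoping along the segment given by Lemma 4.4 shows that, at good points,
$$\Theta(x)\le\sum_{i=1}^2\sum_{j=0}^{n-1}\omega_t(x+jte_i).$$
On $|x|\le R$, a translation by at most $r_*$ changes the density $\nu$ by a factor of at most 2. So (26) yields
$$(\nu,\omega_t)\ge\begin{cases}1-\beta/2,&t=r_*,\\ t/(16r_*),&t<r_*.\end{cases}\tag{27}$$

Partition $\mathbb R^3$ by a uniformly shifted grid of cubes of side $Lt$. Let $\Theta_{\min}(x)$ be the minimum of $\Theta$ on the closed cube containing $x$. With probability at least $1-2/L$, that cube contains both segments in the definition of $\omega_t(x)$. We may therefore fix a grid with
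$$(\nu,\Theta-\Theta_{\min})\ge(1-2/L)(\nu,\omega_t).\tag{28}$$

For each cube $Q$, let $Q'$ be the concentric closed cube of side $(1-e^{-L^2})Lt$, and let $x_Q$ minimize $\Theta$ on $Q'$. Take translates $\chi_Q$ of one smooth cutoff with values in $[0,1]$, equal to 1 on $Q'$ and supported in the interior of $Q$. Let $\Psi_\tau$ be the flow of
$$\Xi(x)=-\sum_Q\chi_Q(x)(x-x_Q).$$
This flow preserves each $Q$, and on $Q'$ it is $x\mapsto x_Q+e^{-\tau}(x-x_Q)$.

The function $\Theta$ is $e^{CL}$-Lipschitz, and the complement of $\bigcup Q'$ has $\nu$-measure at most $Ce^{-L^2}$. Therefore
$$\big|(\nu,\Theta\circ\Psi_{L^2}-\Theta_{\min})\big|\le e^{CL-L^2}t\le t.\tag{29}$$

Choose a smooth function $\vartheta$ with $\vartheta(0)=0$, $\vartheta=L^2$ on $[1/L,1]$, and $0\le\vartheta'\le2L^3$. Define
$$\tilde f(\cdot,\lambda)=f(\cdot,\lambda)+\vartheta'(\lambda)\,(D\Phi_\lambda\,\Xi)\circ\Phi_\lambda^{-1}.\tag{30}$$
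This field is Lipschitz in $x$, and its flow is $\Phi_\lambda\circ\Psi_{\vartheta(\lambda)}$. For $\lambda\le1/L$ we have $|D\Phi_\lambda|\le e^{C_*}$. Since $|\Xi|\le\sqrt3\,Lt$,
$$|\tilde f-f|\le CL^4t\le\varepsilon\ell_* .$$

Each particle starts with law $\nu$, so the left side of (6) equals $(\nu,\Theta-\Theta\circ\Psi_{L^2})$ for every $N$. By (27)–(29), this exceeds $1-\beta$ if $t=r_*$. If $t<r_*$, it is at least
$$\frac t{64r_*}=\frac{\varepsilon\ell_*L^{-5}}{64}\,e^{2c_*L}>\varepsilon e^{c_*L}.$$
The required size of $L$ does not depend on $\varepsilon$ or $y$.

It remains to choose $\Xi$ measurably in $y$. Both inequalities above are strict, and for fixed $\Xi$ the bias is continuous in $y$. Since $\mathcal Y$ is compact, finitely many fields $\Xi$ suffice, one on each piece of a Borel partition of $\mathcal Y$. Use (30) on these pieces, and put $\tilde f=f$ off $\mathcal Y$. This proves (iii). ∎

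## 5. Conclusion

Under a uniform bound on the control error, the exponential factor in the convergence theorem for the continuous-discrete FPF is optimal, up to a constant in the exponent, when $d\ge3$ and $m\ge2$. This already holds for one nearly uninformative update of a wide Gaussian prior. In the example, the large derivatives come entirely from the product of the gain and the sensor, and the minimum-energy control is stable. The construction does not cover $d=2$ or scalar observations, and it does not identify the best constant in the exponent.

## References

Abedi, E., & Surace, S. C. (2019). Gauge freedom within the class of linear feedback particle filters. arXiv:1903.06689.

Alberti, G., Crippa, G., & Mazzucato, A. L. (2019). Exponential self-similar mixing by incompressible flows. *Journal of the American Mathematical Society*, 32(2), 445–490.

Chemseddine, J., Wald, C., Duong, R., & Steidl, G. (2025). Neural sampling from Boltzmann densities: Fisher–Rao curves in the Wasserstein geometry. In *International Conference on Learning Representations*.

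Chen, X., Luo, X., Shi, J., & Yau, S. S.-T. (2022). General convergence result for continuous-discrete feedback particle filter. *International Journal of Control*, 95(11), 2972–2986.

Dai, L., & Daum, F. (2021). A new parameterized family of stochastic particle flow filters. arXiv:2103.09676.

Daum, F., & Huang, J. (2008). Particle flow for nonlinear filters with log-homotopy. *Proceedings of SPIE*, 6969.

Eberle, A. (2016). Reflection couplings and contraction rates for diffusions. *Probability Theory and Related Fields*, 166, 851–886.

Elgindi, T. M., Liss, K., & Mattingly, J. C. (2023). Optimal enhanced dissipation and mixing for a time-periodic, Lipschitz velocity field on $\mathbb T^2$. arXiv:2304.05374.

Gordon, N. J., Salmond, D. J., & Smith, A. F. M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F*, 140, 107–113.

Heng, J., Doucet, A., & Pokern, Y. (2021). Gibbs flow for approximate transport with applications to Bayesian computation. *Journal of the Royal Statistical Society B*, 83(1), 156–187.

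Laugesen, R. S., Mehta, P. G., Meyn, S. P., & Raginsky, M. (2015). Poisson's equation in nonlinear filtering. *SIAM Journal on Control and Optimization*, 53(1), 501–525.

Pathiraja, S., Reich, S., & Stannat, W. (2021). McKean–Vlasov SDEs in nonlinear filtering. *SIAM Journal on Control and Optimization*, 59(6), 4188–4215.

Pierrehumbert, R. T. (1994). Tracer microstructure in the large-eddy dominated regime. *Chaos, Solitons & Fractals*, 4(6), 1091–1110.

Reich, S. (2011). A dynamical systems framework for intermittent data assimilation. *BIT Numerical Mathematics*, 51, 235–249.

Seis, C. (2018). Optimal stability estimates for continuity equations. *Proceedings of the Royal Society of Edinburgh A*, 148. arXiv:1608.06115.

Taghvaei, A., & Mehta, P. G. (2023). A survey of feedback particle filter and related controlled interacting particle systems (CIPS). arXiv:2301.00935.

Taghvaei, A., Mehta, P. G., & Meyn, S. P. (2020). Diffusion map-based algorithm for gain function approximation in the feedback particle filter. *SIAM/ASA Journal on Uncertainty Quantification*, 8(3), 1090–1117.

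Wang, R., Sun, P., & Luo, X. (2026). Error estimates of the gain approximation by Hermite–Galerkin method in feedback particle filter. arXiv:2604.02735.

Yang, T., Blom, H. A. P., & Mehta, P. G. (2014). The continuous-discrete time feedback particle filter. In *American Control Conference* (pp. 648–653).

Yang, T., Mehta, P. G., & Meyn, S. P. (2013). Feedback particle filter. *IEEE Transactions on Automatic Control*, 58(10), 2465–2480.

Zhou, Y. (2026). Score accuracy along the forward diffusion does not certify numerical stability in diffusion sampling. arXiv:2607.08757.

## Appendices

### Appendix 1. Proof of Proposition 3.1

(a) Let $h(x)=Hx$, let $\Sigma_\lambda$ be the covariance of $\rho_\lambda$, and put $M_\lambda=\Sigma_\lambda H^TH$. Then $Df=-M_\lambda/2$, so $|M_\lambda|\le2\tilde\gamma_1$.

For $0\le t\le1-\lambda$, the identity $\Sigma_{\lambda+t}^{-1}=\Sigma_\lambda^{-1}+tH^TH$ gives
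$$M_{\lambda+t}=(I+tM_\lambda)^{-1}M_\lambda,\qquad(I+tM_\lambda)^{-1}=I-tM_{\lambda+t}.$$
The matrix $M_\lambda$ is similar to a positive semidefinite matrix. The propagator from $\lambda$ to $\lambda+t$ is therefore
$$(I+tM_\lambda)^{-1/2}=\frac1\pi\int_0^1(I+rtM_\lambda)^{-1}\frac{dr}{\sqrt{r(1-r)}} .$$
The matrix in the integrand has norm at most $1+2rt\tilde\gamma_1$, so the propagator has norm at most $1+t\tilde\gamma_1$. Duhamel's formula gives the bound $\tilde\gamma_2(1+\tilde\gamma_1/2)$.

(b) By translation and scaling, assume that $\rho_0$ is standard Gaussian. Let $F_\lambda$ be the distribution function of $\rho_\lambda$, and put $z_\lambda=F_0^{-1}\circ F_\lambda$. This function is constant along exact trajectories. Its derivative is $\partial_xz_\lambda=\rho_\lambda/\mathcal I(F_\lambda)$, where $\mathcal I=\rho_0\circ F_0^{-1}$.

The function $\mathcal I$ is concave and vanishes at 0 and 1. Hence
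$$\frac{\mathcal I(u)}{\mathcal I(u')}\le\max\Big\{\frac u{u'},\frac{1-u}{1-u'}\Big\}.$$
The ratios $\rho_\lambda/\rho_0$, $F_\lambda/F_0$ and $(1-F_\lambda)/(1-F_0)$ all lie in $[e^{-\omega},e^\omega]$. It follows that $e^{-2\omega}\le\partial_xz_\lambda\le e^{2\omega}$.

Along a perturbed trajectory, $z_\lambda$ thus changes by at most $e^{2\omega}\tilde\gamma_2$. Inverting $z_1$ costs another factor $e^{2\omega}$. ∎

### Appendix 2. The Lipschitz property for arbitrary observations

Fix $L$ and any $y$, and use the normalization of Section 4. Then $\rho_\lambda\propto\nu e^V$, where $V$ and each of its derivatives are bounded uniformly in $\lambda$.

We use the following result of Eberle (2016). Let $b$ be Lipschitz, and suppose that $(x-x')\cdot(b(x)-b(x'))\le-|x-x'|^2/2$ whenever $|x-x'|\ge R_0$. Then the semigroup $\mathsf P_t$ generated by $\Delta+b\cdot\nabla$ satisfies
$$\operatorname{Lip}(\mathsf P_tF)\le Ce^{-ct}\operatorname{Lip}(F),$$
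with $c,C>0$ depending only on $R_0$ and $\operatorname{Lip}(b)$.

This applies to $b=-x+\nabla V$. So for bounded Lipschitz $F$, the field
$$U=\mathsf G_\rho F=\int_0^\infty\nabla\mathsf P_tF\,dt$$
is bounded. It also satisfies $U=\mathsf G_\nu(F+\nabla V\cdot U)$. By the standard smoothing estimates for Mehler's kernel, $\mathsf G_\nu$ maps bounded functions into $C_b^{1/2}$, and $C_b^{1/2}$ into $C_b^1$. Applying these two facts in turn shows that $U$ is Lipschitz.

Taking first $F=h_j$ and then $F=g$, we find that $K_j$ and $\Omega$ are bounded and Lipschitz uniformly in $\lambda$. By (3), so is $f$. ∎
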